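# On the Memory of Optimal Disturbance Response Controllers without Open-Loop Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng, Li and Li showed that the first block $L^{(H)}_{\star;1}$ of the optimal order-$H$ disturbance response controller converges exponentially to the optimal Linear Quadratic Regulator (LQR) gain $K_\star$, provided that the plant is open-loop stable or has been pre-stabilized. We remove this assumption and determine the price of doing so. Consider problems with $n$ states and $m\le n$ inputs whose optimal closed loop decays like $\kappa e^{-\rho t}$, $0<\rho\le1$, and for which $B$, $K_\star$, the weights and $R^{-1}$ have norm at most $\kappa$. Let $\Lambda=n\log(1+m/(n\rho))$. For fixed $\kappa$ and $H$ above a constant multiple of $\Lambda/\rho$, we prove $\|L^{(H)}_{\star;1}-K_\star\|\le e^{O(\Lambda)-2\rho H}$. For $n\ge4$, small $\rho$ and $\kappa$ above an absolute constant, we construct open-loop stable plants with error at least $e^{\Omega(\Lambda)-2\rho H}$. In this range, the worst-case order needed for accuracy $\epsilon\le 1$ is $\log(1/\epsilon)/(2\rho)+\Theta(\Lambda/\rho)$. The second term stops growing with the state dimension and saturates at $\Theta(m/\rho^2)$.

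## 1. Introduction

The discrete-time linear quadratic regulator (LQR) problem is

$$
\min\; C:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\ell(x_t,u_t)\quad\text{subject to}\quad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0=0$, and the $w_t\sim\mathcal N(0,I)$ are independent. The stage cost $\ell(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx$ is positive definite, and $(A,B)$ is stabilizable. The optimum is attained by a static gain, $u_t=K_\star x_t$.

A *disturbance response controller* (DRC) of order $H$ instead takes

$$
u_t=L_1w_{t-1}+\dots+L_Hw_{t-H}, \tag{2}
$$

with $w_s=0$ for $s<0$. The cost is convex in $L=(L_1,\dots,L_H)$, which explains the use of DRCs in robust and online control (Goulart et al., 2006; Agarwal et al., 2019). Zhang et al. (2023) proved that the first block of the optimal DRC $L^{(H)}_\star$ satisfies

$$
\|L^{(H)}_{\star;1}-K_\star\|\le \mathrm{poly}(\tau,1/\rho)\,e^{-\rho H} \tag{3}
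$$

for bounded problem data. Their hypothesis is that the $t$-th powers of *both* $A$ and $A+BK_\star$ have norm at most $\tau e^{-\rho t}$. They stress that the hypothesis on $A$ is essential to their theorem, and they give an unstable single-input plant that no DRC of order below $n$ stabilizes. For unstable plants they add a pre-stabilizing gain, which must obey the same decay bound.

Neither $K_\star$ nor the optimal cost requires $A$ to be stable. It is therefore natural to ask how much of (3) survives when only the optimal closed loop is assumed to decay.

**Our contribution.** We answer this question up to constant factors in the quantity

$$
\Lambda:=n\log\Big(1+\frac{m}{n\rho}\Big). \tag{4}
$$

Assume that $m\le n$, that the optimal closed loop decays at rate $\rho\le1$, and that the data are bounded as in Definition 1.

- No stability assumption on $A$ and no pre-stabilizing gain are needed. Once $H$ exceeds a constant multiple of $\Lambda/\rho$, the gain error and the excess cost of the optimal DRC are at most $e^{O(\Lambda)-2\rho H}$ (Theorem 2). Since $\Lambda\le m/\rho$, the bound is uniform in the state dimension.
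- The factor $e^{\Theta(\Lambda)}$ is unavoidable for $n\ge4$, small $\rho$ and a large enough bound on the data. This holds even for open-loop stable plants with $R=I$ and $S=0$ (Theorem 5). In particular, the polynomial prefactor of (3) cannot be kept.

Under the two-sided hypothesis of Zhang et al., an order $O(\rho^{-1}\log(2/\rho))$ gives constant accuracy. Under the closed-loop hypothesis alone, the worst case over all state dimensions is $\Theta(m/\rho^2)$ (Corollary 6). The required memory is linear in the number of inputs and quadratic in the closed-loop time constant.

The upper bound uses the fact that $A$ is a rank-$m$ perturbation of $A+BK_\star$. We show that this forces the existence of a contour, just inside the unit circle, on which the resolvent of $A$ is at most $e^{O(\Lambda)}$. The contour tells us which modes a DRC should cancel before its memory runs out. The lower bound feeds a slow, barely controllable mode into chains of near-integrators.

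**Related Work.** The first block of the optimal DRC is the receding-horizon gain of Rawlings and Muske (1993), in which the input is zero after $H$ moves. They proved that this gain is stabilizing once $H$ is at least the number of unstable modes.

For stable $A$, the block is also the gain of a Riccati iteration. The exponent $2\rho H$ for a fixed plant is therefore classical, and we do not claim it as new. Del Moral and Horton (2021) give a sharp form for controllable and observable systems, valid for $H\ge n$ and with a plant-dependent constant. Our subject is the worst-case constant, without a controllability assumption and in a range where $H$ may be far smaller than $n$.

Couthures et al. (2026) compute exact, dimension-free worst cases for the sensitivity of the first LQR input to the horizon, with bounded terminal weights. The terminal weight of a DRC is the open-loop cost, which is unbounded over our class and may be infinite.

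In system level synthesis, Dean et al. (2017) and Zhou and Matias (2026) obtain truncation bounds governed by the closed-loop decay. They allow a residual in the achievability constraint, so the achieved input response need not have finite length. In (2) it must.

Our contour estimate combines the perturbation determinant with a Cartan-type minimum modulus argument (Levin, 1996). One step is modelled on the $e^{-c/\delta}$ bounds of Borwein et al. (1999) for power series with bounded coefficients. Nevanlinna (2003) studies resolvents under low-rank perturbations by value distribution theory. Integrator chains appear as hard instances for learning control in Tsiamis et al. (2022). Our chains are scaled Laguerre networks (Wahlberg, 1991).

## 2. Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm. For matrices $\|\cdot\|$ is the spectral norm, and for sequences it is the $\ell_2$ norm.

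### 2.1 State-feedback controllers

Let $P$ be the stabilizing solution of the algebraic Riccati equation, and set

$$
\Sigma=R+B^\top PB,\qquad K_\star=-\Sigma^{-1}(B^\top PA+S),\qquad F=A+BK_\star .
$$

With $v=u-K_\star x$ and $x^+=Ax+Bu=Fx+Bv$, the Riccati equation is equivalent to

$$
\ell(x,u)=x^\top Px-(x^+)^\top Px^++v^\top\Sigma v. \tag{5}
$$

Conversely, an identity of this form with $\Sigma\succ0$ and a stabilizing gain identifies that gain as $K_\star$.

We have $C(K_\star)=\operatorname{tr}P$. For any stabilizing $K$, summing (5) gives

$$
C(K)-C(K_\star)=\operatorname{tr}\big((K-K_\star)^\top\Sigma(K-K_\star)\,\Xi_K\big), \tag{6}
$$

where $\Xi_K=\sum_{t\ge0}(A+BK)^t((A+BK)^t)^\top\succeq I$. If $K$ is not stabilizing, then $C(K)=\infty$.

### 2.2 Disturbance response controllers

Let $C(L)\in[0,\infty]$ be the cost (1) under the policy (2). Consider the $n$ noise-free trajectories that start at the basis vectors $e_j$ and use the inputs $u_t=L_{t+1}e_j$ for $t<H$ and $u_t=0$ afterwards. By independence of the disturbances, $\mathbb E\,\ell(x_t,u_t)$ is the sum of the first $t$ stage costs of these trajectories. Hence $C(L)$ is the sum of their total costs.

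This makes sense for every $A$. We say that the optimal DRC $L^{(H)}_\star$ *exists* if $C(L)$ has a finite minimum attained at a unique point. When $A$ is unstable, a DRC of finite cost cancels the unstable modes exactly. We regard such a DRC as an optimization variable from which the static gain $L^{(H)}_{\star;1}$ is read off.

## 3. Main Results

**Definition 1.** For $1\le m\le n$, $0<\rho\le1$ and $\kappa\ge1$, let $\mathcal P(n,m,\rho,\kappa)$ be the set of problems (1) with

$$
\|F^t\|\le\kappa e^{-\rho t}\quad(t\ge0),\qquad \|B\|,\ \|K_\star\|,\ \|Q\|,\ \|R\|,\ \|S\|,\ \|R^{-1}\|\le\kappa .
$$

The function $x\mapsto x\log(1+a/x)$ is increasing for $a>0$, so

$$
m\log(1+1/\rho)\le\Lambda\le m/\rho. \tag{7}
$$

The left bound is attained when $n=m$. The right bound is attained within a factor $\log 2$ when $n\ge m/\rho$.

### 3.1 Upper bound for arbitrary open-loop dynamics

**Theorem 2 (Upper bound).** *For every $\kappa\ge1$ there is $\alpha=\alpha(\kappa)$ with the following property. For every problem in $\mathcal P(n,m,\rho,\kappa)$ and every $H\ge\alpha\Lambda/\rho$, the optimal DRC exists, $L^{(H)}_{\star;1}$ is stabilizing, and*

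$$
\begin{aligned}
\|L^{(H)}_{\star;1}-K_\star\|&\le e^{\alpha\Lambda-2\rho H},\\
C(L^{(H)}_\star)-C(K_\star)&\le e^{\alpha\Lambda-2\rho H},\\
C(L^{(H)}_{\star;1})-C(K_\star)&\le e^{\alpha\Lambda-4\rho H}.
\end{aligned}
$$

The theorem is consistent with the unstable example of Zhang et al. (2023). It implies that $\kappa$ and $1/\rho$ cannot both stay bounded along that family as $n$ grows.

It also extends their result on pre-stabilized plants to gains that need not stabilize.

**Corollary 3.** *Take a problem in $\mathcal P(n,m,\rho,\kappa)$ and any $K_0$ with $\|K_0\|\le\kappa$. Add $K_0x_t$ to the right side of (2) and optimize over $L$. Then Theorem 2 holds with the constant $\alpha(4\kappa^3)$ and with $K_0+L^{(H)}_{\star;1}$ in place of $L^{(H)}_{\star;1}$.*

*Proof.* The change of input $\bar u=u-K_0x$ leaves $F$, $B$ and $R$ unchanged. The new optimal gain is $K_\star-K_0$. The new weights are $S+RK_0$ and $Q+K_0^\top S+S^\top K_0+K_0^\top RK_0$. All three have norm at most $4\kappa^3$. ∎

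**Remark 4.** If also $\|A^t\|\le\kappa e^{-\rho t}$, then the matrix $\Delta_0$ of Lemma 7 below has norm $O(\rho^{-2})$. That lemma then gives a gain error $O(\rho^{-2}e^{-2\rho H})$ for all $H\ge1$. The next theorem shows that no such polynomial prefactor is possible in Theorem 2.

### 3.2 Lower bound for open-loop stable systems

**Theorem 5 (Lower bound).** *There are absolute constants $c,\rho_0>0$ with the following property. Let $n\ge4$, $1\le m\le n$ and $0<\rho\le\rho_0$. Then $\mathcal P(n,m,\rho,304)$ contains a problem with $R=I$, $S=0$ and spectral radius of $A$ below $(1+e^{-\rho})/2$, and there is $\Lambda_0\in[c\Lambda,\Lambda]$, such that for all $H\ge\Lambda_0/(4\rho)$,*

$$
\begin{aligned}
\|L^{(H)}_{\star;1}-K_\star\|&\ge e^{\Lambda_0-2\rho H},\\
C(L^{(H)}_\star)-C(K_\star)&\ge e^{\Lambda_0-2\rho H},\\
C(L^{(H)}_{\star;1})-C(K_\star)&\ge e^{2\Lambda_0-4\rho H}.
\end{aligned}
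$$

*The second inequality holds for all $H\ge1$.*

A single problem serves for all these $H$. When $n\ge m/\rho$, its gain error at $H=\lceil\Lambda_0/(4\rho)\rceil$ is $e^{\Omega(m/\rho)}$, although $\|K_\star\|$ is bounded by an absolute constant. The difficulty does not come from marginal stability, since the open-loop spectral margin is at least half of $1-e^{-\rho}$.

Let $H_\epsilon$ be the least integer such that, for every problem in $\mathcal P(n,m,\rho,\kappa)$ and every $H\ge H_\epsilon$, the optimal DRC exists and $\|L^{(H)}_{\star;1}-K_\star\|\le\epsilon$.

**Corollary 6 (Worst-case order).** *Let $\kappa\ge304$, $n\ge4$, $1\le m\le n$, $0<\rho\le\rho_0$ and $0<\epsilon\le1$. Then*

$$
H_\epsilon=\frac{\log(1/\epsilon)}{2\rho}+\Theta\!\left(\frac n\rho\,\log\Big(1+\frac m{n\rho}\Big)\right),
$$

*with constants depending only on $\kappa$. The second term is $\Theta(m/\rho^2)$ when $n\ge m/\rho$. The same holds if the gain error is replaced by $C(L^{(H)}_\star)-C(K_\star)$.*

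## 4. Proofs

We first reduce both theorems to a minimum-energy problem. We then state one key lemma for each theorem and prove these lemmas in the appendices.

Implied constants depend only on $\kappa$. By (7), fixed powers of $m$ and of $1/\rho$, as well as $(O(1)/\rho)^m$, are all at most $e^{O(\Lambda)}$.

### 4.1 A minimum-energy problem

For $H\ge0$, let $\Phi_H(x)$ be the infimum of $\sum_{t\ge0}v_t^\top\Sigma v_t$ over noise-free trajectories with $x_0=x$ and $u_t=0$ for $t\ge H$. Here $v_t=u_t-K_\star x_t$. The following lemma is standard dynamic programming.

**Lemma 7.** *Suppose that $\Phi_{H_0}$ is finite on $\mathbb R^n$, and let $H\ge H_0$. Then $\Phi_H(x)=x^\top\Delta_Hx$ for some $\Delta_H\succeq0$, and:*

*(a) $\Delta_H\preceq(F^{H-H_0})^\top\Delta_{H_0}F^{H-H_0}$.*

*(b) If $H\ge1$, the optimal DRC exists, the minimizing inputs are $u_t=L^{(H)}_{\star;t+1}x$ for $t<H$, and $C(L^{(H)}_\star)-C(K_\star)=\operatorname{tr}\Delta_H$.*

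*(c) If $H>H_0$, then $L^{(H)}_{\star;1}-K_\star=-(\Sigma+B^\top\Delta_{H-1}B)^{-1}B^\top\Delta_{H-1}F$.*

*Proof.* Taking $v_t=0$ for the first $H-H_0$ steps gives $\Phi_H(x)\le\Phi_{H_0}(F^{H-H_0}x)<\infty$. The admissible pairs $(x,v)$ with $v\in\ell_2$ form a finite-dimensional linear space. The minimizer is therefore unique and linear in $x$, and $\Phi_H$ is quadratic. This proves (a).

Since $F$ is stable, $v\in\ell_2$ if and only if $(x_t,u_t)\in\ell_2$, which holds if and only if the total cost is finite. In that case (5) telescopes, and the total cost is $x^\top Px+\sum_t v_t^\top\Sigma v_t$. By Section 2.2, the columns of $L$ can be optimized separately. This proves (b).

For (c), minimize $v^\top\Sigma v+(Fx+Bv)^\top\Delta_{H-1}(Fx+Bv)$ over the first value $v$. ∎

### 4.2 Proof of Theorem 2

Simply truncating the optimal response does not work, because after time $H$ the remaining state evolves under $A$. The next lemma separates the modes of $A$ that we cancel from those that we leave alone.

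**Lemma 8 (Separating contour).** *For every problem in $\mathcal P(n,m,\rho,\kappa)$ there is a cycle $\Gamma$ of circular arcs in the annulus $e^{-3\rho/4}\le|z|\le e^{-\rho/4}$ such that $\Gamma$ has length $O(1)$, winds once around the origin, and satisfies*

$$
\|(zI-A)^{-1}\|\le e^{O(\Lambda)}\qquad(z\in\Gamma).
$$

The proof is in Appendix A.

*Proof of Theorem 2.* For $t\in\mathbb Z$ define the real matrices

$$
G_t=\operatorname{Re}\,\frac1{2\pi i}\oint_\Gamma z^t(zI-A)^{-1}\,dz .
$$

Since $\Gamma$ winds once around the origin,

$$
G_{t+1}=AG_t\quad(t\ne-1),\qquad G_0=AG_{-1}+I. \tag{8}
$$

By Lemma 8 there is $\alpha_0=\alpha_0(\kappa)>0$ such that, for $t\ge0$,

$$
\|G_t\|\le e^{\alpha_0\Lambda-\rho t/4},\qquad\|G_{-t}\|\le e^{\alpha_0\Lambda+3\rho t/4}. \tag{9}
$$

Set $H_0=\lceil4(\alpha_0\Lambda+\log(2\kappa))/\rho\rceil$, so that $\rho H_0=O(\Lambda)$. Then

$$
\|G_{-H_0}F^{H_0}\|\le\kappa e^{\alpha_0\Lambda-\rho H_0/4}\le\tfrac12 .
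$$

Hence $Y=(I+G_{-H_0}F^{H_0})^{-1}$ exists and $\|Y\|\le2$. For an initial state $x$, define

$$
u_t=\mathbf 1_{t<H_0}\,K_\star F^tYx,\qquad x_t=\mathbf 1_{t<H_0}\,F^tYx+G_{t-H_0}F^{H_0}Yx .
$$

The choice of $Y$ gives $x_0=x$. The relations (8) give $x_{t+1}=Ax_t+Bu_t$ for all $t\ge0$, with the second relation used at $t=H_0-1$. Along this trajectory,

$$
v_t=-K_\star G_{t-H_0}F^{H_0}Yx .
$$

By (9) and $\rho H_0=O(\Lambda)$, we have $\sum_{t\ge0}\|G_{t-H_0}\|^2\le e^{O(\Lambda)}$. Summing (5) along the optimal closed loop gives $\|P\|=O(1/\rho)$, and hence $\|\Sigma\|=O(1/\rho)$. Each map $x\mapsto v_t$ has rank at most $m$, so its squared Frobenius norm is at most $m$ times its squared spectral norm. Thus $\Phi_{H_0}$ is finite and $\operatorname{tr}\Delta_{H_0}\le e^{O(\Lambda)}$.

For $H\ge H_0$, Lemma 7(a) now yields

$$
\operatorname{tr}\Delta_H\le\kappa^2e^{-2\rho(H-H_0)}\operatorname{tr}\Delta_{H_0}\le e^{O(\Lambda)-2\rho H}.
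$$

By Lemma 7(b), this is the second bound of the theorem. For $H>H_0$, Lemma 7(c) and $\Sigma\succeq R$ give

$$
\|L^{(H)}_{\star;1}-K_\star\|\le\kappa^3\operatorname{tr}\Delta_{H-1}\le e^{O(\Lambda)-2\rho H},
$$

which is the first bound.

Finally, let $K=L^{(H)}_{\star;1}$. If $\alpha$ is large enough and $H\ge\alpha\Lambda/\rho$, then $\|K-K_\star\|\le\rho/(4\kappa^2)$. The norm $|x|_*=\sup_{t\ge0}e^{\rho t}|F^tx|$ satisfies $|x|\le|x|_*\le\kappa|x|$. In this norm, $A+BK$ contracts by the factor $e^{-\rho}+\rho/4\le1-\rho/4$. So $K$ is stabilizing and $\|\Xi_K\|\le4\kappa^2/\rho$. By (6),

$$
C(K)-C(K_\star)\le m\,\|\Sigma\|\,\|\Xi_K\|\,\|K-K_\star\|^2\le e^{O(\Lambda)-4\rho H}.
$$

Enlarging $\alpha$ completes the proof. ∎

### 4.3 Proof of Theorem 5 and Corollary 6

The hard instances consist of $q$ chains of length $d$.

**Lemma 9 (Hard instances).** *There is an absolute constant $g_0\ge e^{32}$ with the following property. Let $q,d\ge1$ be integers and let $\rho>0$ satisfy*

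$$
N:=qd\ge2,\qquad g:=\frac1{4d\sinh\rho}\ge g_0 .
$$

*Then $\mathcal P(N+q+1,q,\rho,304)$ contains a problem with $R=I$, $S=0$ and spectral radius of $A$ below $(1+e^{-\rho})/2$, for which*

$$
C(L^{(H)}_\star)-C(K_\star)\ge g^Ne^{-2\rho H}\qquad(H\ge1), \tag{10}
$$

$$
\|L^{(H)}_{\star;1}-K_\star\|\ge g^{N/8}e^{-2\rho H}\qquad(H\ge N/\rho). \tag{11}
$$

The proof is in Appendix B.

*Proof of Theorem 5.* Take $\rho_0=1/(10g_0)$ and

$$
q=\min\{m,\lfloor n/4\rfloor\},\qquad d=\min\Big\{\Big\lfloor\frac n{2q}\Big\rfloor,\Big\lfloor\frac1{5g_0\rho}\Big\rfloor\Big\}.
$$

Then $q\ge m/8$, $d\ge2$ and $N+q+1\le n$. Also $g\ge1/(5d\rho)\ge g_0$, so Lemma 9 applies.

Pad its problem to $n$ states and $m$ inputs. The extra states have zero dynamics, the extra inputs have zero columns in $B$, and both have unit weights. This preserves all conclusions of the lemma.

Let $\Lambda_0=\frac18N\log g$. Since $g\le1+m/(N\rho)$ and $N\le n$, the monotonicity used in (7) gives $\Lambda_0\le\Lambda$. For the lower estimate there are two cases.

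- If $d=\lfloor1/(5g_0\rho)\rfloor$, then $N\ge m/(80g_0\rho)\ge\Lambda/(80g_0)$.
- If $d=\lfloor n/(2q)\rfloor$, then $N\ge n/4$ and $g\ge m/(20n\rho)$. Hence $1+m/(n\rho)\le21g\le g^2$, and $N\log g\ge\Lambda/8$.

In both cases $\Lambda_0\ge c\Lambda$ for an absolute constant $c>0$.

Because $\log g\ge32$, we have $\Lambda_0/4\ge N$. The first two inequalities of the theorem now follow from (11) and (10). The third follows from the first, from (6), and from $\Sigma\succeq I$. ∎

*Proof of Corollary 6.* The upper bound is immediate from Theorem 2. For the lower bound, let $H^*=(\Lambda_0+\log(1/\epsilon))/(2\rho)$. Since $\Lambda_0/(4\rho)\ge1$, the largest integer $H<H^*$ is at least $\Lambda_0/(4\rho)$. At this $H$, Theorem 5 makes both the gain error and the excess cost larger than $\epsilon$. Hence $H_\epsilon\ge H^*$. ∎

## 5. Conclusion

For bounded problem data, the first block of the optimal DRC approximates the LQR gain whenever the optimal closed loop decays, whether or not the plant is stable. The price of omitting the open-loop hypothesis is a factor $e^{O(\Lambda)}$ in the error, or $O(\Lambda/\rho)$ additional blocks of memory. Both are sharp up to the constant multiplying $\Lambda$ when $n\ge4$, $\rho$ is small and $\kappa\ge304$. We have not optimized the constants, and our $\rho_0$ is very small. The best constant multiplying $\Lambda$, and its dependence on $\kappa$, remain open.

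## Appendix A. Proof of Lemma 8

Let $\tilde A,\tilde B,\tilde F$ be $e^\rho$ times $A,B,F$. Then $\tilde A=\tilde F-\tilde BK_\star$ and $\|\tilde F^t\|\le\kappa$. For $|z|>1$ we have $\|(zI-\tilde F)^{-1}\|\le\kappa/(|z|-1)$. On this region define

$$
M(z)=I+K_\star(zI-\tilde F)^{-1}\tilde B,\qquad f(z)=\det M(z)=\frac{\det(zI-\tilde A)}{\det(zI-\tilde F)} .
$$

With $\gamma=e\kappa^3$ we have $\|M(z)-I\|\le\gamma/(|z|-1)$. Since $M$ is $m\times m$,

$$
|f(z)|\le\Big(1+\frac\gamma{|z|-1}\Big)^m,\qquad |f(z)|\ge2^{-m}\ \text{ if }\ |z|\ge1+2\gamma. \tag{A.1}
$$

Let $D(\delta,\theta)$ be the closed disc with centre $(1+\delta)e^{i\theta}$ and radius $\delta/100$. Steps 1 and 2 use only properties that are invariant under rotation, so there we take $\theta=0$.

**Step 1: for $0<\delta\le1$, the maximum of $|f|$ on $D(\delta,\theta)$ is at least $e^{-O(m/\delta)}$.**

Write $z=1+p$ with $\operatorname{Re}p>0$. Then $|z|^2\ge1+|p|^2$, so $|z|-1\ge|p|^2/(2|z|)$ and

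$$
1+\frac\gamma{|z|-1}\le(1+2\gamma)\frac{|z|^2}{|p|^2}.
$$

Hence the function

$$
h(p)=(1+2\gamma)^{-m}\Big(\frac p{1+p}\Big)^{2m}f(1+p)
$$

is analytic in the right half-plane and satisfies $|h(p)|\le\min\{1,|f(1+p)|\}$. By (A.1), $|h(2\gamma)|\ge e^{-O(m)}$.

Map the half-plane onto the unit disc by $\zeta=(p-\delta)/(p+\delta)$. The point $p=2\gamma$ goes to some $\zeta_0\in[2/3,e^{-\delta/\gamma}]$. Hadamard's three-circles theorem, with outer radius tending to $1$, gives

$$
\log\max_{|\zeta|=1/201}|h|\ \ge\ \frac{\log201}{\log(1/\zeta_0)}\,\log|h(2\gamma)|\ \ge\ -O(m/\delta).
$$

On the circle $|\zeta|=1/201$ we have $|p-\delta|=2\delta|\zeta|/|1-\zeta|\le\delta/100$. This proves the claim.

**Step 2: for $\delta=\rho/2$, the maximum of $|f|$ on $D(\delta,\theta)$ is at least $e^{-O(\Lambda)}$.**

If $m/n\le\rho$, then $\Lambda\ge(\log2)\,m/\rho$, and Step 1 suffices.

Otherwise let $\delta_1=m/n\in(\rho,1]$, and note that $\Lambda\ge n\log2$. Step 1 gives a point $z_1\in D(\delta_1,0)$ with $|f(z_1)|\ge e^{-O(n)}$. This point satisfies $|z_1|-1\ge\delta_1/2$, and $|z-z_1|\le2\delta_1$ for all $z\in D(\delta,0)$.

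The numerator of $f$ is a polynomial of degree $n$. Bernstein's growth inequality outside a disc gives

$$
|\det(z_1I-\tilde A)|\le(200\,\delta_1/\delta)^n\max_{z\in D(\delta,0)}|\det(zI-\tilde A)| .
$$

Each eigenvalue $\mu$ of $\tilde F$ has $|\mu|\le1$. So $|z-\mu|\le|z_1-\mu|+2\delta_1\le5|z_1-\mu|$ for $z\in D(\delta,0)$. Therefore

$$
\max_{D(\delta,0)}|f|\ge(1000\,\delta_1/\delta)^{-n}|f(z_1)|\ge\exp\Big(-n\log\frac m{n\rho}-O(n)\Big)\ge e^{-O(\Lambda)} .
$$

From now on $\delta=\rho/2$. Let $z_\theta\in D(\delta,\theta)$ be a point where this maximum is attained.

**Step 3: $|f|\ge e^{-O(\Lambda)}$ on some circle centred at $z_\theta$ with radius in $[\delta/16,\delta/8]$.**

By (A.1), $|f|\le(1+3\gamma/\delta)^m\le e^{O(\Lambda)}$ on the disc $|z-z_\theta|\le\delta/2$. Set

$$
\psi(\zeta)=(1+3\gamma/\delta)^{-m}f(z_\theta+\delta\zeta/2).
$$

Then $|\psi|\le1$ on the closed unit disc, and $|\psi(0)|\ge e^{-\sigma}$ with $\sigma=O(\Lambda)$.

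Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $\psi$ in $|\zeta|\le1/2$, counted with multiplicity, and write

$$
\psi(\zeta)=\psi_0(\zeta)\prod_{j=1}^\nu\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.
$$

The maximum principle gives $|\psi_0|\le1$. Evaluating at $0$ gives $\nu\le\sigma/\log2$ and $|\psi_0(0)|\ge e^{-\sigma}$. The function $-\log|\psi_0|$ is nonnegative and harmonic on $|\zeta|<1/2$. By Harnack's inequality it is at most $3\sigma$ on $|\zeta|\le1/4$.

On the circle $|\zeta|=s$, the $j$-th factor of the product has modulus at least $\frac12\big|s-|\zeta_j|\big|$. The mean of the logarithm of this quantity over $s\in[1/8,1/4]$ is at least $-\log32-1>-5$. So for some such $s$ we have $\log|\psi|\ge-3\sigma-5\nu$ on the whole circle $|\zeta|=s$. This proves the claim.

**Step 4: the contour.**

Take $\lceil400/\delta\rceil$ equally spaced angles $\theta$, and the open discs bounded by the corresponding circles from Step 3. Every point of the circle $|z|=1+\delta$ lies within $\delta/40$ of one of the centres $z_\theta$. So these discs cover that circle.

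Let $\Omega$ be the union of these discs and the disc $|z|<1+\delta$. Its boundary consists of finitely many arcs of the circles from Step 3. It has length $O(1)$ and, positively oriented, winds once around the origin. It lies in the region

$$
e^{\rho/4}\le1+\delta\le|z|\le1+\tfrac32\delta\le e^{3\rho/4}.
$$

On $\partial\Omega$ we have $\|M(z)^{-1}\|\le\|M(z)\|^{m-1}/|f(z)|\le e^{O(\Lambda)}$. The Woodbury identity

$$
(zI-\tilde A)^{-1}=(zI-\tilde F)^{-1}-(zI-\tilde F)^{-1}\tilde BM(z)^{-1}K_\star(zI-\tilde F)^{-1}
$$

then bounds the resolvent of $\tilde A$ by $e^{O(\Lambda)}$ on $\partial\Omega$. Take $\Gamma=e^{-\rho}\partial\Omega$. ∎

## Appendix B. Proof of Lemma 9

In this appendix, subscripts denote components and time is written in parentheses. Set

$$
r=e^{-\rho},\quad\lambda=r\Big(1-\frac1{2d}\Big),\quad b=\sqrt{r-\lambda},\quad k=\sqrt{1-r},\quad\beta=k(10g)^{-N}.
$$

Then $g=b^2/(1-r^2)$. Since $g\ge1$, we have

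$$
r\ge\tfrac34,\qquad d\rho\le\frac1{4g},\qquad k^2=\frac{b^2}{(1+r)g}\ge\frac1{8Ng}. \tag{B.1}
$$

Bernoulli's inequality gives $(\lambda/r)^d\ge1/2$.

### B.1 The plant

The state $x$ consists of a scalar $\eta$ and scalars $\xi_{i,j}$ with $1\le i\le q$ and $1\le j\le d$. We describe the plant through the variable $v\in\mathbb R^q$. Let $s_{i,j}=v_i-b\sum_{l\le j}\xi_{i,l}$ for $0\le j\le d$, and define

$$
\begin{aligned}
\xi_{i,j}^+&=\lambda\xi_{i,j}+bs_{i,j-1}=r\xi_{i,j}+bs_{i,j}, &\qquad \eta^+&=r\eta+\beta v_q,\\
u_i&=s_{i,d}-b\,\xi_{i+1,1}\quad(i<q), & u_q&=s_{q,d}-k\eta .
\end{aligned} \tag{B.2}
$$

These equations have the form $x^+=Fx+Bv$ and $u=Kx+v$. The plant is $(A,B)$ with $A=F-BK$. The matrix $F$ is block diagonal. It has $q$ triangular blocks of size $d$ with eigenvalue $\lambda$, and the scalar block $r$.

The transfer matrix from $v$ to $u$ is triangular. Its diagonal entries are $((z-r)/(z-\lambda))^d$, except that $k\beta/(z-r)$ is subtracted from the last one. Its determinant equals $\det(zI-A)/\det(zI-F)$. Hence

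$$
\det(zI-A)=(z-r)^{N-d}\big[(z-r)^{d+1}-k\beta(z-\lambda)^d\big].
$$

If $|z-r|\ge k^2/2$, then $|z-\lambda|\le(1+2b^2/k^2)|z-r|\le5g|z-r|$. Also $k\beta(5g)^d\le k^22^{-N}<k^2/2$. So such a $z$ is not an eigenvalue, and the spectral radius of $A$ is less than $r+k^2/2=(1+r)/2$.

### B.2 The cost

Let

$$
W(x)=\eta^2+\sum_{i,j}(\lambda/r)^{j-1}\xi_{i,j}^2,\qquad\text{so that}\qquad\tfrac12|x|^2\le W(x)\le|x|^2 .
$$

Expanding the squares gives

$$
(\xi_{i,j}^+)^2=r\lambda\,\xi_{i,j}^2+rs_{i,j-1}^2-\lambda s_{i,j}^2 .
$$

With the weights in $W$, the last two terms telescope over $j$ to $rv_i^2-r(\lambda/r)^ds_{i,d}^2$. By convexity, $(\eta^+)^2\le r\eta^2+\beta^2v_q^2/k^2\le r\eta^2+v_q^2$. Since $1-r\lambda\ge b^2$, we obtain

$$
W(x)-W(x^+)+2|v|^2\ge\tfrac12b^2|\xi|^2+k^2\eta^2+\tfrac14\sum_is_{i,d}^2. \tag{B.3}
$$

The same computation at $v=0$ gives $W(Fx)\le r^2W(x)$, so $\|F^t\|\le\sqrt2\,r^t$. Taking $x=0$ in (B.3) gives $\|B\|\le2$.

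Define

$$
\ell_0(x,u)=16W(x)-16W(x^+)+32|v|^2 .
$$

By (B.2), $|u|^2\le2\big(\sum_is_{i,d}^2+b^2|\xi|^2+k^2\eta^2\big)$. So (B.3) implies

$$
\ell_0(x,u)\ge2|u|^2+4b^2|\xi|^2+12k^2\eta^2 .
$$

At $v=0$ this gives $2|Kx|^2\le16|x|^2$, that is, $\|K\|\le\sqrt8$. Consequently $\ell_0\le304(|x|^2+|u|^2)$. By (5), $K$ is the optimal gain for $\ell_0$, and $\Sigma=32I$.

It remains to remove the cross term. The form $\ell_0-|u|^2$ is positive definite, so completing the square in $u$ gives

$$
\ell_0(x,u)=|u|^2+|E_1x+E_2u|^2+x^\top Q_0x,\qquad 0\prec Q_0\preceq304I,
$$

with $E_2\in\mathbb R^{q\times q}$. Append a state $\chi\in\mathbb R^q$ with $\chi^+=E_1x+E_2u$, and use the stage cost

$$
\ell=|u|^2+x^\top Q_0x+|\chi|^2=\ell_0+|\chi|^2-|\chi^+|^2 .
$$

This problem has $N+q+1$ states, $R=I$ and $S=0$. By (5), its optimal gain is $[K\ \ 0]$, and $\Sigma$ is still $32I$. The new state adds only zero eigenvalues to $A$.

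From $\ell_0\le16|x|^2+32|v|^2$ we get $\|E_1+E_2K\|\le4$ and $\|E_2\|\le\sqrt{32}$. So the new input matrix has norm at most $8$, and the $t$-th power of the new closed-loop matrix has norm at most $10r^t$. The problem therefore belongs to $\mathcal P(N+q+1,q,\rho,304)$.

The state $\chi$ affects neither $x$ nor $v$. It plays no role in $\Phi_H$, and we ignore it below.

### B.3 Proof of (10)

Since $A$ is stable, Lemma 7 applies with $H_0=0$. Let $e_\eta$ be the state with $\eta=1$ and $\xi=0$. Take the minimizing trajectory for $\Phi_H(e_\eta)$, and put $\omega=\|v\|^2=\Phi_H(e_\eta)/32$, where the norm is over all $t\ge0$.

Relabel the $\xi_{i,j}$ as $\xi_1,\dots,\xi_N$ in lexicographic order. Regard each signal as an element of $\ell_2(\{H,H+1,\dots\})$, and let $Z$ be the left shift on this space. Since $u=0$ from time $H$ on, (B.2) gives

$$
\begin{aligned}
(Z-r)\xi_l&=(Z-\lambda)\xi_{l+1}&&\text{if } d\nmid l,\\
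(Z-r)\xi_l&=b^2\xi_{l+1}&&\text{if } d\mid l,\ l<N,\\
(Z-r)\xi_N&=bk\,\eta,\\
(Z-r)\eta&=\beta v_q .
\end{aligned}
$$

Let $T=(Z-r)(I-rZ)^{-1}$. This is a contraction, because

$$
\|(I-rZ)y\|^2-\|(Z-r)y\|^2=(1-r^2)(\|y\|^2-\|Zy\|^2)\ge0 .
$$

It also satisfies $b^2(I-rZ)^{-1}=g(I+rT)$. Apply $(I-rZ)^{-1}$ to the relations above. We get

$$
T\xi_l=g(I+c_lT)\xi_{l+1}\quad(l<N),\qquad T\xi_N=\frac kb\,g\,(I+c_NT)\eta,
$$

where each $c_l$ is $r$ or $r+1/g$, and so lies in $[0,2]$. Hence

$$
T^N\xi_1=\frac kb\,g^N\prod_{l=1}^N(I+c_lT)\,\eta=\frac kb\,g^N(\eta+\Psi T\eta),\qquad\|\Psi\|\le3^N-1,
$$

for a polynomial $\Psi$ in $T$.

The relation for $\eta$ gives $\|T\eta\|\le\beta\sqrt\omega/k^2$. Since $\xi_1(0)=0$ and $\xi_1^+=\lambda\xi_1+bv_1$, we have $\|\xi_1\|\le b\sqrt\omega/(1-\lambda)\le\sqrt\omega/b$. Thus

$$
|\eta(H)|\le\|\eta\|\le\sqrt\omega\,\Big(\frac1{kg^N}+\frac{(3^N-1)\beta}{k^2}\Big).
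$$

On the other hand, $\eta(0)=1$ and (B.2) give $|\eta(H)-r^H|\le\beta\sqrt\omega/k^2$. Adding these bounds and substituting the value of $\beta$ yields

$$
\sqrt\omega\ge\tfrac12\,k\,g^Nr^H. \tag{B.4}
$$

By Lemma 7(b) and (B.1),

$$
C(L^{(H)}_\star)-C(K_\star)\ge32\,\omega\ge\frac{g^{2N-1}}N\,r^{2H}\ge g^Nr^{2H}.
$$

This proves (10).

### B.4 Proof of (11)

We show that the large energy in (B.4) forces a large first input. The values $v(0),\dots,v(H-1)$ minimize

$$
\sum_{t<H}|v(t)|^2+\tfrac1{32}\,x(H)^\top\Delta_0x(H),\qquad x(H)=r^He_\eta+\sum_{t<H}F^{H-1-t}Bv(t).
$$

With $\mu=\Delta_0x(H)/32$, stationarity gives $v(t)=-B^\top(F^\top)^{H-1-t}\mu$. Therefore

$$
\omega=\sum_{t<H}|v(t)|^2+\mu^\top x(H)=r^He_\eta^\top\mu .
$$

The block structure of $F$ now gives

$$
-v_q(H-1-j)=\beta\omega\,r^{j-H}+y(j),\qquad y(j)=p(j)\lambda^j\qquad(0\le j<H), \tag{B.5}
$$

where $p$ is a polynomial of degree less than $d$.

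Let $\bar y=\max_{0\le j<H}|y(j)|$. By (B.5), $\bar y\le\sqrt\omega+\beta\omega r^{-H}$. By (B.4), $\beta\omega r^{-H}\ge\frac12k^210^{-N}\sqrt\omega$. So

$$
\bar y\le3\cdot10^Nk^{-2}\,\beta\omega\,r^{-H}. \tag{B.6}
$$

Let $H\ge N/\rho$ and $J=H-1$. By (B.1), $J\ge N/(2\rho)\ge2Ndg\ge d^2$. Interpolate $p$ at the nodes $0,d,\dots,(d-1)d$, all of which lie in $[0,J]$. At these nodes,

$$
|p|\le\lambda^{-d^2}\bar y\le(2e^{1/4})^d\,\bar y\le3^d\,\bar y .
$$

Lagrange's formula gives

$$
|p(J)|\le3^d\,\bar y\sum_{i=0}^{d-1}\frac{(J/d)^{d-1}}{i!\,(d-1-i)!}=3^d\,\bar y\,\frac{(2J/d)^{d-1}}{(d-1)!}\le3^d\,8^{d-1}e^{J/(4d)}\,\bar y .
$$

Now use $\lambda^J\le r^Je^{-J/(2d)}$ and $J/(4d)\ge Ng/2$, together with (B.1) and (B.6). For $g_0$ large enough,

$$
|y(J)|\le3Ng\cdot240^Ne^{-Ng/2}\cdot\frac{\beta\omega}r\le\frac{\beta\omega}{2r}.
$$

Taking $j=J$ in (B.5) and using (B.4) and (B.1), we obtain

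$$
|v_q(0)|\ge\frac{\beta\omega}2\ge\frac{k^3}8\Big(\frac g{10}\Big)^Nr^{2H}\ge\frac{g^{N-3/2}}{8\,(8N)^{3/2}\,10^N}\,r^{2H}\ge g^{N/8}r^{2H}.
$$

The last step holds for $g_0$ large enough, because $N-3/2\ge N/4$ when $N\ge2$.

By Lemma 7(b), $v(0)=(L^{(H)}_{\star;1}-K_\star)e_\eta$. This proves (11). ∎
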